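# Competition Can Cost a Tower of Exponentials in High-Dimensional Multi-Component ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

For a single component, a warm start reduces the sample complexity of online Independent Component Analysis (ICA) from cubic to linear in the dimension $n$. For several components, Genç, Demir and Doğan observed that competition between orthogonalized estimates delays convergence and lowers the admissible learning rate. We show that this cost has no elementary bound. For $p$ Rademacher sources, the cubic nonlinearity and Gram–Schmidt orthogonalization, we give an explicit initial overlap matrix of scale $\varepsilon$ and condition number at most $25$. From this start, the optimal mean-field recovery time and the inverse of the largest successful learning rate are both towers of $p-1$ exponentials in $\varepsilon^{-2}$. The height is exact. We also prove a lower bound for the stochastic algorithm itself: with $\log^*n+2$ components and constant $\varepsilon$, every learning rate $\tau\le1$ needs $n^3/\operatorname{polylog}n$ samples. A small change in the ratio of off-diagonal to diagonal overlaps can bring the cost down to $O(n)$.

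## 1 Introduction

Online ICA extracts non-Gaussian directions from a stream of whitened samples. Its cost in high dimension depends strongly on the initialization. One symmetric source takes about $n^3$ samples from a random start [4–7], but only $O(n)$ samples once the estimate has a constant overlap with it [2, 8].

Genç, Demir and Doğan [1] extended the mean-field theory of warm starts to $p$ orthogonalized estimates. For decoupled starts, they derived a learnability boundary in terms of the learning rate and the source moments. For coupled starts, they found that one estimate can force another to unlearn a component, and their experiments show smaller admissible learning rates and longer convergence times. No bound on either effect is given. This raises a quantitative question: *how much can competition cost when the initial overlap matrix is well conditioned?*

One might expect a bound polynomial in $p$ and the condition number. We show that no fixed number of exponentials suffices, even for identical Rademacher sources.

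The cause is a cascade of *evictions*. While an estimate holds the wrong component, its overlap with the right one decays exponentially. Gram–Schmidt later hands the held component to an earlier estimate. The evicted estimate must then restart from an exponentially small overlap, and the next estimate keeps forgetting throughout this restart. Each eviction exponentiates the waiting time.

We make three contributions.

1. We prove a *finite-dimensional lower bound* for the stochastic algorithm. It shows that competition can remove the entire polynomial advantage of a warm start.
2. We determine the *exact tower height* of the mean-field recovery time and learning-rate threshold. No triangular start with a comparable diagonal is worse.
3. We show that towers also arise from *random sparse starts* and for other nonlinearities, whereas deflation solves our hard instances in polynomial time.

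**Notation.** Set $\exp_0(x)=x$ and $\exp_{m+1}(x)=e^{\exp_m(x)}$. Let $\log^*x$ be the least $m$ with $\exp_m(1)\ge x$. We write $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $Q^{\circ3}$ for the entrywise cube. The matrix $J$ has ones directly below the diagonal and zeros elsewhere. As in [1], $\mathcal T(B)=\operatorname{tril}(B+B^\top)-\operatorname{diag}(B)$. Positive constants $c,C$ may change between occurrences. They never depend on $n,p,\varepsilon$ or $\tau$.

## 2 Related work

**Independent component analysis.** Wang and Lu [2] derived the single-component scaling limit, and [3] studied how the moments constrain its learning rate. Rattray and Basalyga [4, 5] identified trapping near uninformative states and its cubic time scale. This scale is rigorous, up to logarithms, for one component from a random start [6, 7]. Polynomial-time batch methods need about $n^2$ samples [9]. These obstructions concern components about which the estimates have no initial information. In our example that information is present, and the algorithm erases it. The closest work is [1], whose Figure 2b displays a single unlearning event.

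**High-dimensional dynamics of SGD.** Ben Arous, Gerbelot and Piccolo [10] recover all spikes in tensor PCA at essentially the single-spike sample complexity, using polar retraction and a random start. Sharan and Valiant [11] prove convergence of a QR-orthogonalized tensor method in which unconverged estimates are periodically re-randomized. Zhou et al. [12] obtain polynomial guarantees in the presence of competition between neurons. Our decomposition into drift and martingale follows [6].

**Slow passage through saddles.** Du et al. [13] designed an objective on which gradient descent takes exponential time; see also [14]. We use their idea that waiting at one saddle contracts the coordinate needed to leave the next. Their waiting times grow geometrically. Here the objective is ordinary kurtosis, the orthogonalization creates the chain, and the flatness caused by whitening turns geometric growth into a tower.

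## 3 Problem setting

### 3.1 Data model

We use the model of [1]. The matrix $U\in\mathbb R^{n\times p}$ has orthogonal columns $u_1,\dots,u_p$ of norm $\sqrt n$. The samples are
$$y_k=n^{-1/2}Uc_k+g_k,\qquad g_k\sim\mathcal N(0,I-UU^\top/n),$$
with all $c_k,g_k$ independent. Outside Appendix D, the coordinates of $c_k$ are independent uniform signs and $f(x)=-x^3$. This is the cubic example of [1] with every $\beta_i=1$.

### 3.2 Online ICA via projected SGD

The estimates are the orthogonal rows of $X_k\in\mathbb R^{p\times n}$, each of norm $\sqrt n$. The update is
$$X_{k+1}=\operatorname{GS}\Big(X_k+\frac{\tau}{\sqrt n}f\Big(\frac{X_ky_k}{\sqrt n}\Big)y_k^\top\Big),\tag{1}$$
where GS applies Gram–Schmidt to the rows in order and restores their norms.

The overlap matrix $Q_k=X_kU/n$ satisfies $\|Q_k\|_2\le1$. For $n\ge2p$, every matrix in this ball is a possible start. In the time $t=k/n$, the mean-field equation is
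$$\frac{dQ}{dt}=\tau\Psi^\top-\tau\mathcal T(Q\Psi)Q-\frac{\tau^2}{2}\mathcal T(\Sigma)Q.\tag{2}$$
Here $\upsilon=Qc+(I-QQ^\top)^{1/2}\mathbf e$ with $\mathbf e\sim\mathcal N(0,I)$, and
$$\Psi=\mathbb E\big[cf(\upsilon)^\top-Q^\top\operatorname{diag}f'(\upsilon)\big],\qquad \Sigma=\mathbb E\big[f(\upsilon)f(\upsilon)^\top\big].$$

We say that all components are *recovered* if some permutation $\pi$ has $|Q_{i\pi(i)}|\ge0.9$ for every $i$. Let $k_{\rm rec}$ and $t_{\rm rec}$ be the first recovery times of (1) and (2).

**Remark 3.1.** The formula in [1] keeps only the diagonal of $I-QQ^\top$ in $\upsilon$. We keep the whole matrix, because it is the covariance of $X_kg_k/\sqrt n$. This changes only the off-diagonal entries of $\Sigma$. Appendix A derives the drift directly from (1).

## 4 Main results

Fix a ratio $r>1$. A lower-triangular matrix is an *$\varepsilon$-chain* if
$$\frac\varepsilon2\le Q_{ii}\le\varepsilon,\qquad r\varepsilon\le Q_{i,i-1}\le r\varepsilon+\varepsilon^3,\qquad |Q_{ij}|\le\frac{4\varepsilon}{(i-j)^2}\quad(i-j\ge2).$$
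In a chain, the first two estimates both prefer $u_1$, and all the others prefer distinct components. There is thus only one initial conflict.

Throughout, $p\ge2$ and $0<\varepsilon\le\varepsilon_0$. The constants, including $\varepsilon_0$, may depend on $r$. Put
$$\nu_n=n^{-1/2}\log^{10}n,\qquad \bar\tau=\tfrac4{15}r\varepsilon^2.$$

**Theorem 4.1.** *Let $n$ be large and $\nu_n\le\nu\le\varepsilon^Ce^{-Cp^2}$. Suppose that $Q_0$ is entrywise within $\nu$ of an $\varepsilon$-chain. For each $\tau\in(0,1]$, possibly depending on $n$, with probability at least $1-1/n$,*
$$k_{\rm rec}\ge n\min\Big\{\exp_{p-1}(c\varepsilon^{-2}),\ \varepsilon^Ce^{-Cp^2}\nu^{-4}\Big\}.$$
*Until this time, the first row or the last column of $Q_k$ stays entrywise at most $0.01$ in absolute value.*

*Proof.* Appendix A reduces (1) to a deterministic perturbation of (2). Appendix B shows that each estimate $i\ge2$ first captures $u_{i-1}$, and then follows the evictions. Its main step prevents Gram–Schmidt from amplifying sampling noise into a useful overlap. ∎

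In the mean-field limit the second term disappears, and the first has a matching upper bound.

**Theorem 4.2.** *Start (2) from an $\varepsilon$-chain. Put $L=\exp_{p-1}(c\varepsilon^{-2})$ and $\bar L=\exp_{p-1}(C\varepsilon^{-2})$.*

1. *For every constant $\tau\ge1/L$, recovery never occurs and the last column of $Q$ tends to zero.*
2. *For every constant $\tau>0$, and every measurable schedule with values in $(0,\bar\tau]$, we have $t_{\rm rec}\ge L$.*
3. *Every constant $\tau\le1/\bar L$ recovers all components, and a suitable constant $\tau$ gives $t_{\rm rec}\le\bar L$.*

*Part 3 holds for every lower-triangular start with $|Q_{ii}|\ge\varepsilon/2$.*

The proof is in Appendix C.

**Example 4.3.** For $0\le r<2$, let
$$Q^{(r)}=\varepsilon\big(I+\tfrac r2J\big)^2=\varepsilon\big(I+rJ+\tfrac{r^2}4J^2\big).$$
For every $p$, its singular values lie between $\varepsilon(1-r/2)^2$ and $\varepsilon(1+r/2)^2$. It is a chain when $r>1$. At $r=4/3$, its condition number is at most $25$.

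**Corollary 4.4.** *Fix $r\in[0,2)\setminus\{1\}$. Let $n$ be large, $p\le\sqrt{\log\log n}$, $\varepsilon\ge1/\log n$ and $\|Q_0-Q^{(r)}\|_{\max}\le\nu_n$. Each of the following holds with probability at least $1-1/n$.*

1. *If $r<1$ and $\tau=\varepsilon^2/8$, then $k_{\rm rec}\le Cn\varepsilon^{-4}$.*
2. *If $r>1$, $\tau\in(0,1]$, and either $p\ge\log^*n+2$ or $\varepsilon=1/\log n$, then $k_{\rm rec}\ge n^3/\log^Cn$.*

Thus two components already give the cubic cost when the overlaps have size $1/\log n$. The transition occurs at $r=1$, which is the competition boundary of [1] for identical sources.

**Regime I (direct capture).** For $r<1$, each estimate converges to its own component, in a time independent of $p$.

**Regime II (eviction cascade).** For $r>1$, estimate $i+1$ holds $u_i$ until estimate $i$ claims it, at a rescaled time $T_i$. By then $Q_{i+1,i+1}\lesssim\varepsilon e^{-cT_i}$. An overlap $a$ grows at speed at most $a^3$, so $T_{i+1}\gtrsim\varepsilon^{-2}e^{2cT_i}$.

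## 5 Steady state analysis

The statements in this section concern (2). Their proofs are in Appendix C.

### 5.1 Learnability boundary (coupled initialization)

Let $\tau_{\max}$ be the supremum of the constant rates that recover all components. For a chain, Theorem 4.2 gives
$$1/\tau_{\max}=\exp_{p-1}\big(\Theta(\varepsilon^{-2})\big).$$
By contrast, the decoupled start $\varepsilon I$ succeeds at $\tau=\varepsilon^2/8$. The boundary of [1] therefore has no sufficient counterpart for coupled starts that is elementary in $p$, the moments and $\|Q_0^{-1}\|_2$.

### 5.2 Staircase behavior

For identical sources and the start $\varepsilon I$, the number of recovered components drops in a single step as $\tau$ increases. With competition, a nearly constant fraction can be lost at any prescribed rate.

**Corollary 5.1.** *For every $p$ and $\tau\in(0,1)$, some start with singular values in $[\varepsilon_0/9,25\varepsilon_0/9]$ makes at least $\lfloor p/(1+\log^*(1/\tau))\rfloor$ columns of $Q$ tend to zero.*

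### 5.3 Random sparse competition

A few random cross-overlaps also produce a tower.

**Corollary 5.2.** *Fix $\theta>0$ and $r>1$, and let $\varepsilon\le1/\log p$. Take $Q_0=\varepsilon(I+r\Xi)$, where $\Xi$ has zero diagonal and independent Bernoulli$(\theta/p)$ entries elsewhere. With probability tending to one as $p\to\infty$, every constant learning rate has*
$$t_{\rm rec}\ge\exp_{m-1}(1),\qquad m=\Big\lfloor\frac{\log p}{2\log\log p}\Big\rfloor.$$

### 5.4 Deflation

In deflation [15], the rows are trained one after another. We model it by giving only row $m$ a gradient step during epoch $m$, while still applying Gram–Schmidt to all rows.

**Proposition 5.3.** *From any lower-triangular start with $|Q_{ii}|\ge\varepsilon/2$, deflation with a suitable rate and epoch length has $t_{\rm rec}\le Cp^3\varepsilon^{-4}$.*

The tower is therefore caused by training the estimates simultaneously.

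## 6 Conclusion

Competition under Gram–Schmidt can cost a tower of exactly $p-1$ exponentials from a well-conditioned warm start. In finite dimension, $\log^*n+2$ components suffice to restore the cubic cost of a random start.

The construction needs small overlaps above the diagonal, and Theorem 4.1 quantifies this through $\nu$. Its tolerance includes the $n^{-1/2}$ overlaps of unrelated directions. We make no claim about dense generic starts or symmetric orthogonalization. Our matching upper bound and our treatment of schedules concern the mean-field equation only.

## Additional notation used in the Appendix

We use the rescaled time $ds=2\tau\,dt$, and dots denote derivatives in $s$. We write $a_i=Q_{ii}$ and call $Q_{ij}$ an *upper entry* if $j>i$. Differential inequalities hold almost everywhere.

## A Explicit derivations of drift and fluctuations

### A.1 Drift

A uniform sign has fourth cumulant $-2$ and sixth cumulant $16$. The vector $\upsilon$ has identity covariance and vanishing odd cumulants. The moment–cumulant formula gives
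$$\mathbb E[f(\upsilon)c^\top]=-3Q+2Q^{\circ3},\qquad \mathbb E[\upsilon f(\upsilon)^\top]=-3I+2Q(Q^{\circ3})^\top,\tag{3}$$
and, for $i\ne l$,
$$\Sigma_{ii}=15-30\sum_jQ_{ij}^4+16\sum_jQ_{ij}^6,\qquad \Sigma_{il}=\sum_j\big(16Q_{ij}^3Q_{lj}^3-6Q_{ij}Q_{lj}^3-6Q_{ij}^3Q_{lj}\big).$$
Hence (2) becomes $\dot Q=F(Q):=Q^{\circ3}-A(Q)Q$, with $A$ lower triangular. Entrywise,
$$F_{ij}=Q_{ij}^3-\lambda_iQ_{ij}-\sum_{l<i}A_{il}Q_{lj},\qquad \lambda_i=A_{ii}=\sum_jQ_{ij}^4+\frac\tau4\Sigma_{ii},\tag{4}$$
$$A_{il}=(1-3\tau)\sum_j\big(Q_{ij}Q_{lj}^3+Q_{ij}^3Q_{lj}\big)+8\tau\sum_jQ_{ij}^3Q_{lj}^3.$$

This flow preserves lower-triangular matrices. It also preserves block-diagonal structure with respect to any partition of the indices, and the blocks evolve independently. Finally, it preserves $\|Q\|_2\le1$, because $G=I-QQ^\top$ satisfies $\dot G=-AG-GA^\top+\frac\tau2\Sigma$ and $\Sigma\succeq0$.

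On this ball $1\le\Sigma_{ii}\le15$, so
$$\sum_jQ_{ij}^4+\frac\tau4\le\lambda_i\le\sum_jQ_{ij}^4+4\tau.\tag{5}$$
For $\tau\le1/8$ we also have
$$\lambda_i\ge\tfrac{15}4\tau,\qquad |A_{il}|\le3\sum_j|Q_{ij}Q_{lj}|\le3\quad(l<i).\tag{6}$$
If $x=|Q_{ij}|\ge0.8$, the fourth powers of the other entries in row $i$ sum to at most $(1-x^2)^2$. Therefore
$$x(x^2-\lambda_i)\ge x(1-x^2)(2x^2-1)-4\tau\ge0.4(1-x)-4\tau.\tag{7}$$

### A.2 Fluctuations

Fix a constant $\tau\in(0,1]$. A *$\nu$-path* is a Lipschitz path with $\|Q(s)\|_2\le1$ whose error $N(s)=Q(s)-Q(0)-\int_0^sF(Q)$ satisfies
$$\|N(s+\Delta)-N(s)\|_{\max}\le\nu\big(\sqrt{\tau(1+\Delta)}+\tau\Delta\big)\tag{8}$$
on every subinterval of its domain.

**Lemma A.1.** *Let $n$ be large and $p\le\log n$. Place $Q_k$ at $s=2\tau k/n$ for $k\le n^3$, and interpolate linearly. With probability at least $1-1/n$, the result is a $\nu_n$-path.*

*Proof.* Write $\eta=\tau/n$, $\upsilon=X_ky_k/\sqrt n$ and $\mathbf f=f(\upsilon)$. Given the past, $(c_k,\upsilon)$ has the law specified below (2). Gram–Schmidt gives $Q_{k+1}=P^{-1}(Q_k+\eta\mathbf fc_k^\top)$, where $P$ is the lower Cholesky factor of $I+D$ and
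$$D=\eta\Big(\mathbf f\upsilon^\top+\upsilon\mathbf f^\top+\tau\frac{\|y_k\|^2}{n}\mathbf f\mathbf f^\top\Big).$$

Each $\upsilon_i$ is $1$-subgaussian, and $\|y_k\|^2\sim p+\chi^2_{n-p}$. With probability $1-o(1/n)$, all steps thus satisfy $|\upsilon_i|\le5\sqrt{\log n}$ and $\|y_k\|^2\le2n$. Then $\|D\|_F\le C\eta\log^4n$. The identity $P-I=\frac12\mathcal T\big(D-(P-I)(P-I)^\top\big)$ gives $P^{-1}=I-\frac12\mathcal T(D)+O(\|D\|_F^2)$. Hence, entrywise,
$$Q_{k+1}-Q_k=\eta H_k+O(\eta^2\log^8n),$$
$$H_k=\mathbf fc_k^\top-\mathcal T(\upsilon\mathbf f^\top)Q_k-\frac{\tau\|y_k\|^2}{2n}\mathcal T(\mathbf f\mathbf f^\top)Q_k.$$
The variable $\|y_k\|^2/n$ has mean $1$ and variance at most $2/n$. By (3) and Cauchy–Schwarz, the conditional mean of $H_k$ is $2F(Q_k)+O(p\tau/\sqrt n)$.

Burkholder's inequality [16] gives $\|\sum\xi_k\|_{L^q}\le q\,(\sum\|\xi_k\|_{L^q}^2)^{1/2}$ for martingale differences and $q\ge2$. The entries of $H_k$ have $L^q$ norm at most $Cpq^4$. Take $q=\log n$, and apply Markov's inequality and a union bound over entries and intervals. With probability $1-o(1/n)$, the sum of the centered $H_k$ over any $m$ consecutive steps is entrywise at most $C\sqrt m\log^6n$. For $\Delta=2\eta m$, its contribution to $N$ is at most $C\sqrt{\tau\Delta/n}\,\log^6n$.

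Each step has size $O(\eta\log^4n)$, and $F$ is $Cp^2$-Lipschitz on the ball in $\|\cdot\|_{\max}$. The bias, remainder and interpolation errors therefore total $O(p\tau/\sqrt n+\eta\log^8n)\le\nu_n\tau$ per unit of $s$. The two incomplete steps at the ends of an interval add $O(\eta\log^4n)=o(\nu_n\sqrt\tau)$. This proves (8). ∎

All remaining estimates for $\nu$-paths are deterministic.

**Lemma A.2.** *Suppose that $\dot x=-\lambda x+g\pm\dot N_{ij}$ on $[s_0,s]$, with $\lambda\ge\lambda_0>0$. Put $w(u)=\exp(-\int_u^s\lambda)$. Then*
$$\Big|x(s)-w(s_0)x(s_0)-\int_{s_0}^swg\Big|\le\nu\Big(\sqrt{\tau(1+1/\lambda_0)}+\tau/\lambda_0\Big).$$
*The right side is $O(\nu)$ if $\lambda_0\ge c\tau$, and $O(\nu\sqrt\tau)$ if $\lambda_0\ge c$.*

*Proof.* Integration by parts gives $\int w\,dN=\int(N(s)-N(u))\,\mu(du)$, where $\mu=w(s_0)\delta_{s_0}+dw$ is a probability measure. Since $\mu\{s-u\ge z\}\le e^{-\lambda_0z}$, the mean of $s-u$ is at most $1/\lambda_0$. Apply (8) and Jensen's inequality. ∎

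We also use a *barrier principle*. Suppose that the drift of an entry exceeds a positive constant whenever the entry lies in a fixed interval. For small $\nu$, the entry cannot cross that interval downward, and it cannot remain there for more than a constant time. Both facts hold because the increments in (8) are at most $2\nu(1+\Delta)$.

## B Formal proof of Theorem 4.1

### B.1 Capture

To obtain constants independent of $p$, we use the weighted norm of Jaffard [17]:
$$\|B\|_*=\max_{i,j}\omega(i-j)|B_{ij}|,\qquad \omega(m)=\max(1,m^2/4).$$
The sequence $1/\omega$ is summable, and $\omega(i-j)\le4\max\{\omega(i-l),\omega(l-j)\}$. Hence $\|BB'\|_*\le C\|B\|_*\|B'\|_*$. Entrywise products, transposition and $\mathcal T$ are also bounded uniformly in $p$. It follows that $F$ is $C(R^2+\tau)$-Lipschitz on $\{\|Q\|_*\le R\}$, for $R\le3$ and $\tau\le1$.

**Lemma B.1.** *Fix $\gamma\in(0,1)$ and $\kappa\in\{0,1\}$. Write a lower-triangular solution of $\dot Q=F(Q)$ as $B+E$, where $B$ keeps only the entries $b_i=Q_{i,i-\kappa}$. Suppose that $\beta_0$ is small enough and*
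$$\beta_0\le b_i(0)\le\beta_0+\beta_0^3,\qquad \|E(0)\|_*\le\gamma\beta_0,\qquad \tfrac{15}4\tau(s)\le\gamma\beta_0^2.$$
*Then all $b_i$ are at least $0.95$ at some time $S_0\le C\beta_0^{-2}$, and $\|E\|_*\le C\beta_0$ on $[0,S_0]$.*

*For constant $\tau$, a $\nu$-path that starts entrywise within $\nu$ of this solution stays within $\nu'=p^2\beta_0^{-C}\nu$ of it up to time $S_0$, provided $\nu'\le\beta_0$. The constants depend only on $\gamma$.*

*Proof.* Put $\beta=\max_ib_i$ and $\xi=\|E\|_*$. Let $\beta_1$ be a small constant, chosen below. Consider the maximal initial interval on which
$$\xi\le\beta\le\beta_1,\qquad \min_ib_i\ge\max(\beta/2,\beta_0).$$
The matrix $A(B)$ is diagonal, and $A-\frac{15}4\tau I$ has only terms of degree four and six. Thus $\|A(Q)-A(B)\|_*\le C\beta^3\xi$, and (4) gives
$$\dot\xi\le\xi^3-\tfrac{15}4\tau\xi+C\beta^4\xi,\qquad \dot b_i=b_i^3-b_i^5-\tfrac{15}4\tau b_i+O\big(\beta^3(\xi^2+\tau)\big).\tag{9}$$
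In the second equation, the only possible cross term is $A_{i,i-1}a_{i-1}=O(\beta^3\xi^2)$, which occurs when $\kappa=1$.

For small $\beta_1$ we obtain $\dot b_i\ge\frac{1-\gamma}2b_i^3$. The interval therefore has length at most $C\beta_0^{-2}$, and
$$\int\tau\le C,\qquad \int\beta^4\le C,\qquad \int\beta^2\le C\log(1/\beta_0).\tag{10}$$

We next bound $\xi$. If $E(0)=0$, then $E\equiv0$. Otherwise $\xi>0$ by uniqueness, and by (9) the nonnegative quantity $v=\xi^{-2}-\beta^{-2}$ satisfies $\dot v\ge-C\beta^4v-C\beta^2$. Since $v(0)\ge(\gamma^{-2}-1)\beta_0^{-2}$, (10) gives $v\ge c\beta_0^{-2}$. In both cases $\xi<\beta$ and $\xi\le C\beta_0$.

The variables $z_i=b_i^{-2}$ now satisfy
$$\dot z_i=-2+2/z_i+\tfrac{15}2\tau z_i+O(\beta_0^2).$$
Their spread $W=\max z_i-\min z_i$ is initially at most $2$. Because $2/z$ is decreasing, $\dot W\le\frac{15}2\tau W+C\beta_0^2$. Hence $W\le C_1$, with $C_1$ independent of $\beta_1$. Choose $\beta_1$ so that $C_1\beta_1^2<3$. Then $(\beta/\min_i b_i)^2=1+W\beta^2<4$, so the interval can end only when $\beta=\beta_1$.

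At that time all $b_i\ge\beta_1/2$. With $E=0$ and $\tau=0$, the flow would be $\dot b_i=b_i^3-b_i^5$, which brings every $b_i$ above $0.96$ in constant time. By Gronwall's inequality in $\|\cdot\|_*$, the actual solution differs from this flow by $O(\beta_0)$. This proves the first assertion, and (10) extends to $[0,S_0]$.

For a $\nu$-path, (8) gives $\|N\|_*\le Cp^2\nu$ on $[0,S_0]$. While the path is within $\beta_0$ of the solution in $\|\cdot\|_*$, the Lipschitz constant of $F$ between them is at most $C\beta^2$. Gronwall's inequality and (10) give the second assertion. ∎

### B.2 Eviction cascade

From now on, $b_i=Q_{i,i-1}$ and $\delta=0.01$.

**Lemma B.2.** *There are absolute constants $\alpha_0,C_0>0$ with the following property. Let $K=e^{C_0p^2}$, $\nu\le K^{-2}$ and $\alpha,\tau\le\alpha_0$. Consider a $\nu$-path on $[0,S]$, with $S\le\tau K^{-6}\nu^{-4}$. Suppose that initially $b_i\ge0.9$, $|a_i|\le\alpha$, and all upper entries are at most $\nu$ in absolute value. Then the last column is entrywise at most $\delta$ in absolute value for*
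$$s\le\min\big\{S,\ \exp_{p-1}\big(1/(40\alpha^2)\big)\big\}.$$

*Proof.* Put $\zeta=K\nu\le1/K$. Taking $C_0$ large makes $p^3\zeta$ as small as needed. The constants $c,C$ below do not depend on $C_0$ or $\alpha_0$.

Stop the path as soon as an upper entry reaches $\zeta$ in absolute value, or $|a_p|$ reaches $\delta$. Let $T_i$ be the first time that $|a_i|=\delta$ on the stopped path, with $T_0=0$ and $T_i=\infty$ if there is no such time. *Stage $m$* is the part of the stopped path in $[T_{m-1},T_m]$.

By (5), the kernel $w$ of Lemma A.2 with $\lambda=\lambda_m$ has integral at most $\ell=\min(S,4/\tau)$. Since $\ell\le2\sqrt{S/\tau}$,
$$\tau\ell\le4,\qquad \zeta^2\ell\le2/K,\qquad \zeta^3\ell\le2\nu.\tag{11}$$

**Step 1: later rows hold their components and forget.** Let $i\ge2$ and $s\le T_{i-1}$. By (4), (6) and (7), whenever $b_i\in[0.8,0.9]$ its drift is at least
$$0.04-4\tau-3\delta-3p\zeta\ge0.005.$$
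The barrier principle gives $b_i\ge0.8$, so $\lambda_i\ge0.4096$. The cross terms in the drift of $a_i$ involve only upper entries and total at most $3p\zeta$. Apply Lemma A.2 with $\lambda=\lambda_i-a_i^2$, which is at least $0.4$ while $|a_i|\le\delta$. We obtain
$$|a_i(s)|\le\alpha e^{-0.4s}+Cp\zeta<\delta\qquad(s\le T_{i-1}).\tag{12}$$
The finite $T_i$ are therefore increasing.

Fix any constant $\Gamma\ge1$. During the first $\Gamma$ time units of stage $i$, Lemma A.2 and Gronwall's inequality give $|a_i|\le e^\Gamma\big(\alpha+Cp\zeta(1+\Gamma)\big)$. For small $\alpha_0$ and large $C_0$ this is below $\delta$, so $T_i\ge T_{i-1}+\Gamma$.

**Step 2: earlier rows settle.** Assume in this step that $\tau\le1/p$, and put $d_m=1-|a_m|$. We show by induction on $m$ that, for $s\ge T_m$,
$$|a_m|\ge\delta/2,\qquad d_m\le C\big(e^{-0.4(s-T_m)}+\tau+p\zeta\big).\tag{13}$$
The columns of $Q$ have norm at most one, so
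$$Q_{ml}^2\le1-a_l^2\le2d_l\qquad(l\ne m).\tag{14}$$
For $s\ge T_m$, the induction hypothesis and the gaps from Step 1 give
$$\sum_{j\ne m}Q_{mj}^4\le C\big(e^{-0.8\Gamma}+p\tau^2+p^3\zeta^2\big)\le\delta^2/100.$$
Here we take $\Gamma$ large and use $p\tau^2\le\tau\le\alpha_0$.

By (5), the drift of $|a_m|$ is now at least $\delta^3/20$ on $[\delta/2,0.9]$. Hence $|a_m|$ stays above $\delta/2$, reaches $0.9$ within a constant time, and then stays above $0.8$. From then on, (7) gives
$$\dot d_m\le-0.4d_m+4\tau+3\sum_{l<m}|Q_{lm}|\pm\dot N_{mm},\tag{15}$$
with a fixed sign. Lemma A.2 proves (13), with a constant independent of $m$ and $\Gamma$.

**Step 3: upper entries stay small.** During stage $m$, for $j\ge m$, define $R_{mj}$ by
$$Q_{mj}(s)=w(T_{m-1})Q_{mj}(T_{m-1})+\int_{T_{m-1}}^swQ_{mj}^3+R_{mj}(s),\tag{16}$$
where $w(u)=\exp(-\int_u^s\lambda_m)$. Thus $R_{mj}$ collects the noise and the cross terms. We claim that all upper entries and all $R_{mj}$ are at most $C^{p^2}\nu$ in absolute value.

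Suppose first that $\tau>1/p$. Every upper entry then has damping $\lambda_i-Q_{ij}^2\ge1/(8p)$. Its cross terms involve only upper entries in earlier rows. Lemma A.2 and induction over the rows bound the upper entries by $(Cp)^p\nu$. Since $\ell\le4p$, they also give $|R_{mj}|\le Cp^2(Cp)^p\nu$. This proves the claim.

Now suppose that $\tau\le1/p$. Let $Z\in[\nu,\zeta]$ bound the upper entries at time $T_{m-1}$. We show that the upper entries and the $R_{mj}$ stay below $C^pZ$ during stage $m$. Iterating over the stages then proves the claim. Put $h(s)=e^{-c(s-T_{m-1})}$ for a small constant $c$.

*Rows $l<m$.* By (13), their upper entries have damping at least $(\delta/2)^4-\zeta^2\ge2c$. Lemma A.2 and induction on $l$ give
$$|Q_{lj}|\le C^p(Zh+\nu\sqrt\tau)\qquad(j>l).\tag{17}$$
Insert this into (15) and use $\nu\sqrt\tau\le\tau+\nu^2$. This yields $d_l\le C^p(h+\tau+\nu^2)$. During the constant time before (15) applies, the same bound follows from $d_l\le1$.

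*Row $m$.* This is the only row whose damping may be small. For $l<m$, (6) and (14) give
$$|A_{ml}|\le3\sum_{j<m}|Q_{mj}|+3p\zeta\le C^p\big(\sqrt h+\sqrt\tau+\zeta\big).$$
Use this bound on the second term of (17), and $|A_{ml}|\le3$ on the first. For $j\ge m$ we obtain
$$\sum_{l<m}|A_{ml}Q_{lj}|\le C^pZ\big(\sqrt h+\tau+\zeta^2\big).$$
By (11), the integral of the right side against $w$ is at most $C^pZ$. The noise contributes $O(\nu)$, so $|R_{mj}|\le C^pZ$. For $j>m$, the cubic term in (16) is at most $\zeta^3\ell\le2\nu$. Hence $|Q_{mj}|\le C^pZ$.

*Rows $i>m$.* By Step 1, their upper entries have damping at least $0.4$. Another induction over the rows bounds them by $C^pZ$.

The claim follows. Choose $C_0$ so that $C^{p^2}\le K/2$. Then no upper entry reaches $\zeta$, and the path stops only at $\min(S,T_p)$.

**Step 4: waiting times exponentiate.** Suppose that $T_m<\infty$, and put $\rho=\alpha e^{-0.4T_{m-1}}+Cp\zeta<\delta/2$. By (12), (16) and Step 3,
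$$|a_m(s)|\le\rho+\int_{T_{m-1}}^sw|a_m|^3$$
during stage $m$. Evaluating this when $|a_m|$ first reaches $2\rho$ in that stage gives
$$1\le8\rho^2\min(T_m,\ell).$$
With (11), this forces $\rho\ge\sqrt K\zeta/4\ge2Cp\zeta$. Consequently $\rho\le2\alpha e^{-0.4T_{m-1}}$, and
$$0.8\,T_m\ge\frac{e^{0.8T_{m-1}}}{40\alpha^2}.$$
Iterating from $T_0=0$ gives $T_p\ge\exp_{p-1}(1/(40\alpha^2))$. ∎

### B.3 Completion of the proof

The hypotheses of Theorem 4.1 imply $p\le\log n$. We work on the event of Lemma A.1. Its horizon $n^3$ exceeds the claimed bound, because $\nu^{-4}\le n^2$.

Suppose that $\tau\ge\bar\tau$. Since $\lambda_i$ increases with $\tau$, (5) and (6) give
$$\lambda_i\ge\max(r\varepsilon^2,\tau/4).\tag{18}$$
The first row has no cross terms. While $|Q_{1j}|\le r^{1/4}\varepsilon$, its damping satisfies $\lambda_1-Q_{1j}^2\ge(1-r^{-1/2})\tau/4$. Lemma A.2 then gives $|Q_{1j}|\le\varepsilon+C\nu<r^{1/4}\varepsilon$. The first row therefore stays small for all $k\le n^3$.

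Suppose that $\tau<\bar\tau$. Apply Lemma B.1 with $\kappa=1$, $\beta_0=r\varepsilon$ and $\gamma=1/r$. The last column stays $O(\varepsilon)$ up to $S_0$. From $S_0$ on, Lemma B.2 applies with $\alpha=C\varepsilon$ and with $\nu'=p^2\beta_0^{-C}\nu$ in place of $\nu$. Within the horizon, the last column thus stays below $\delta$ for
$$s\le\min\big\{\exp_{p-1}(c\varepsilon^{-2}),\ \tau K^{-6}(\nu')^{-4}\big\}.$$
Substituting $k=ns/(2\tau)$ proves the theorem. ∎

### B.4 Derivation of Corollary 4.4

For part 1, apply Lemmas A.1 and B.1 with $\kappa=0$, $\beta_0=\varepsilon$ and $\gamma=\max(r,1/2)$. Here $\nu'=o(\varepsilon)$, so $k_{\rm rec}\le1+nS_0/(2\tau)\le Cn\varepsilon^{-4}$.

For part 2, take $\nu=\nu_n$ in Theorem 4.1. Either hypothesis makes the tower exceed $n^2$. The other term in the minimum is at least $n^2/\log^Cn$. ∎

## C Steady state analysis

### C.1 Lower bounds in Theorem 4.2

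For a lower-triangular solution, $\dot a_i=a_i(a_i^2-\lambda_i)$ exactly. If $\tau\ge\bar\tau$ is constant, (18) shows that $a_p$ decreases to zero.

Otherwise, apply Lemma B.1 and restart the clock at $S_0$, when $0<a_i\le\alpha=C\varepsilon$. Let $T_i$ be the first time that $a_i=\delta$, with $T_0=0$. Before $T_{i-1}$, the drift of $b_i$ at $0.9$ is at least $0.04-4\tau-3\delta>0$. Thus $b_i\ge0.9$ and $a_i(s)\le\alpha e^{-0.4s}$ for $s\le T_{i-1}$. Afterwards $\dot a_i\le a_i^3$, so
$$T_i\ge\tfrac12\big(\alpha^{-2}e^{0.8T_{i-1}}-\delta^{-2}\big)\ge\frac{e^{0.8T_{i-1}}}{4\alpha^2}.$$
Hence $T_p\ge e^{0.8T_{p-1}}\ge L:=\exp_{p-1}(1/(5\alpha^2))$. Since $t\ge s$, part 2 follows.

For part 1, if $T_{p-1}=\infty$, then $a_p$ decays forever. Otherwise $a_p(T_{p-1})^2\le\alpha^2/L<\tau/4$. Since $\lambda_p\ge\tau/4$, again $a_p$ decreases to zero. ∎

### C.2 Upper bound in Theorem 4.2

For a large constant $C_2$, set $s_0=0$ and $s_m=s_{m-1}+C_2\varepsilon^{-2}e^{4s_{m-1}}$. Let $\tau\le1/s_p$, so that $p\tau\le1$. We prove by induction that, for $s\ge s_m$,
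$$|a_m|\ge0.9,\qquad d_m=1-|a_m|\le e^{-0.4(s-s_m)}+10\tau.$$

Since $\lambda_m\le2$, we have $|a_m(s_{m-1})|\ge\frac\varepsilon2e^{-2s_{m-1}}$. For $s\ge s_{m-1}$, (14) and the induction hypothesis give
$$\sum_{l<m}Q_{ml}^4\le g(s)+C\tau,\qquad g(s)=Ce^{-0.8(s-s_{m-1})}.$$
Put $v=|a_m|\exp(\int_{s_{m-1}}^sg)$, so that $|a_m|\le v\le C|a_m|$. While $|a_m|\le0.9$, (5) gives $\dot v\ge v(cv^2-C\tau)$. Moreover, $\tau\le1/s_m\le4v(s_{m-1})^2/C_2$. For large $C_2$ it follows that $\dot v\ge cv^3/2$, and that $|a_m|$ reaches $0.9$ by time $s_m$. Then (7) gives $\dot d_m\le-0.4d_m+4\tau$, which completes the induction.

The choice $\tau=1/s_p$ gives $t_{\rm rec}\le s_p^2$. For $m\ge2$ we have $s_m\le e^{5s_{m-1}}$, and hence $10s_m\le e^{10s_{m-1}}$. Therefore
$$s_p^2\le e^{10s_{p-1}}\le\exp_{p-1}(10C_2\varepsilon^{-2}).\qquad∎$$

### C.3 Derivation of Corollaries 5.1 and 5.2

Decrease $\varepsilon_0$ so that $c\varepsilon_0^{-2}\ge1$.

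For Corollary 5.1, let $m=1+\log^*(1/\tau)$. Use $\lfloor p/m\rfloor$ diagonal blocks $\varepsilon_0(I+\frac23J)^2$ of size $m$, and $\varepsilon_0I$ on the remaining indices. The blocks evolve independently. By Theorem 4.2(1), each chain block loses its last column.

For Corollary 5.2, all row and column sums of $\Xi$ are $o(\log p)$ with probability tending to one, so $\|Q_0\|_2\le1$. Call a set $i_1<\dots<i_m$ *good* if the nonzero entries of $\Xi$ in its rows and columns are exactly the $\Xi_{i_{l+1},i_l}$. The expected number of good sets is at least
$$\binom pm\Big(\frac\theta p\Big)^{m-1}\Big(1-\frac\theta p\Big)^{2mp}\ge p\,m^{-m}e^{-Cm}\to\infty.$$
Distinct good sets are disjoint. For two disjoint sets, the probability that both are good is $(1-\theta/p)^{-2m^2}=1+o(1)$ times the product of their probabilities. By Chebyshev's inequality, a good set exists with probability tending to one. It carries an independent block $\varepsilon(I+rJ)$, to which Theorem 4.2(2) applies. ∎

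### C.4 Deflation

During epoch $m$, the vector $\mathbf f$ in $H_k$ keeps only its $m$-th coordinate. By (3), the mean-field drift is then $e_me_m^\top Q^{\circ3}-A'Q$, where $e_m$ is a coordinate vector. The matrix $A'$ is lower triangular, and its only nonzero diagonal entry is $A'_{mm}=\lambda_m$. Thus $\dot a_m=a_m(a_m^2-\lambda_m)$, while every other $a_i$ is constant.

Take $\tau=c\varepsilon^2/p$ and epochs of $s$-length $C(\varepsilon^{-2}+\log p)$. Suppose that the earlier rows have $d_l\le11\tau$. By (5) and (14), $|a_m|$ grows at speed at least $0.1|a_m|^3$ until it reaches $0.9$. By (7), $d_m\le11\tau$ at the end of the epoch. The $p$ epochs take $t$-time at most $Cp^3\varepsilon^{-4}$. This proves Proposition 5.3. ∎

## D Competition for other nonlinearities

Let the sources be independent and identically distributed, with mean zero, variance one and all moments finite. Let $f\in C^2$, with $f,f',f''$ of polynomial growth. For $\|q\|\le1$, put
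$$\upsilon=q^\top c+\sqrt{1-\|q\|^2}\,\mathbf e,\qquad \chi(q)=\mathbb E[\upsilon f(\upsilon)-f'(\upsilon)],$$
where $\mathbf e$ is now a scalar standard Gaussian. Assume that $\chi\ge0$, and that its value $\chi_0$ at a coordinate vector is positive.

These conditions hold for $f(x)=\operatorname{sgn}(\kappa_4)x^3$ whenever the fourth cumulant $\kappa_4$ is nonzero, since then $\chi(q)=|\kappa_4|\sum_jq_j^4$.

They also hold for $f=-\tanh$ and nondegenerate Gaussian scale mixtures, such as Laplace sources. In that case $\upsilon$ is centered Gaussian given a random variance $V$ of mean one. Hence $\chi=\operatorname{Cov}\big(V,\mathbb E[f'(\upsilon)\mid V]\big)$, and the conditional expectation is strictly increasing in $V$.

**Proposition D.1.** *There are $\rho,\tau_0,\varepsilon_0,c>0$, depending only on $f$ and the source law, with the following property. From $Q_0=\varepsilon I+(1-\rho)J$ with $\varepsilon\le\varepsilon_0$, every measurable schedule with values in $(0,\tau_0]$ has $t_{\rm rec}\ge\exp_{p-1}(c/\varepsilon)$.*

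Unlike Example 4.3, this start is not uniformly well conditioned.

*Proof.* Put $\psi_j(q)=\mathbb E[c_jf(\upsilon)]-q_j\mathbb Ef'(\upsilon)$. The moments of $\upsilon$ are bounded uniformly in $p$ and $q$. A Taylor expansion in $q_jc_j$ therefore gives $|\psi_j|\le Cq_j^2$. Gaussian integration by parts gives $\sum_jq_j\psi_j=\chi$.

In the time $ds=\tau\,dt$, equation (2) has the form (4), with $\psi_j(Q_{i,:})$ in place of $Q_{ij}^3$. Now $|A_{il}|\le C$ and $0\le\lambda_i-\chi(Q_{i,:})\le C\tau$. Triangularity and $\|Q\|_2\le1$ are preserved as in Appendix A.1.

If $q_j=b\ge1-\rho$, then $\mathbb E(\upsilon-c_j)^2\le2\rho$, so $\chi(q)=\chi_0+O(\sqrt\rho)$. At $b=1-\rho$, for small $\rho$,
$$b(\psi_j-b\chi)\ge(1-b^2)\chi-C(1-b^2)^{3/2}\ge\rho\chi_0/2.$$
Choose $\tau_0$ and $\delta'$ to be sufficiently small multiples of $\rho$. Let $T_i$ be the first time that $|a_i|=\delta'$, with $T_0=0$. Until $T_{i-1}$, the drift of $b_i$ at $1-\rho$ is positive. Thus $b_i\ge1-\rho$ and $\lambda_i\ge\chi_0/2$ on this interval.

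At all times, $\frac d{ds}|a_i|\le Ca_i^2-\lambda_i|a_i|$ and $\lambda_i\ge0$. It follows that $|a_i(T_{i-1})|\le\varepsilon e^{-\chi_0T_{i-1}/4}$, and then that
$$T_i\ge c\varepsilon^{-1}e^{\chi_0T_{i-1}/4}.$$
Iterating from $T_0=0$ proves the proposition. ∎
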